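# Taxi Assignment Without a Central Node: A Dichotomy for Log-Linear Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Taxis can divide customer requests among themselves by binary log-linear learning. We ask for which request valuations this negotiation comes arbitrarily close to the optimal profit per taxi, using a number of updates per taxi that does not depend on the fleet size. We answer this for every finite family of valuations, with no monotonicity or submodularity assumption, when each taxi chooses from an arbitrary menu of bounded size. The negotiation scales exactly when no prices leave a request with precisely two best groups of taxis that differ in three or more members. When this condition fails, every algorithm with a bounded communication radius loses a constant per taxi on some instances. Unless P = NP, so does every centralized polynomial-time algorithm. The main tool is a local improvement theorem for valuated delta-matroids.**

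***Index Terms*—Distributed Algorithms, Task Assignment, Potential Games, Delta-Matroids**

## I. Introduction

A ridesharing fleet can assign its vehicles at a central node or let them negotiate. Riviere, Rahili, and Chung [1] use a central node to refresh value estimates, but leave the assignment to a potential game played by binary log-linear learning [2]. They report that the computation per taxi does not grow with the fleet.

Their potential counts each request once, without specifying whose value is counted when several taxis choose it. One could count the best taxi, the first in a list, or a random one. More generally, a request can attach any value to the group that chooses it. This raises a question: *for which valuations does the negotiation scale, and could the central node do better for the others?*

Literature Review: For general potential games, convergence bounds for log-linear learning are exponential in the number of players [3]. Fast convergence of a variant is known when players fall into a few interchangeable populations [4]. Matchings can be approximated by purpose-built local algorithms [5]. Recent sampling results include near-linear mixing for matchings [6] and a Poincaré inequality for soft intersections of two matroids [7]. These positive results concern particular structures and do not classify the valuations for which learning succeeds.

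Our condition is a polyhedral form of the valuated delta-matroid property, related to BS-convexity [8] and to demand types [9]. It is strictly weaker than gross substitutes [10], since it allows complementary pairs. Feder [11] identified the role of delta-matroids in constraint problems where each variable occurs twice, and the feasibility problem for explicitly given even delta-matroids is solved in [12]. The closest precedents for our improvement theorem concern local search for matroid parity. They treat unweighted instances [13] and weighted strongly base orderable matroids [14]. Our theorem has an additive error and needs neither restriction.

Several tools are borrowed. Closure under gluing is known for delta-matroids [15] and for valuations on constant-parity jump systems [16]. The dissipation argument follows Holley [17] and the theory of locally stationary distributions [18]. The lower bounds use covering graphs [19] and expander replacement [20].

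Main Contributions: We call a valuation *two-step* if it satisfies the condition in the abstract.

- For two-step valuations with marginal values bounded by $L$, an assignment that no group of at most $R$ taxis can improve is within $O(L/\sqrt R)$ per taxi of optimal (Theorem 1).
- If menus and the number of candidates per request are also bounded, log-linear learning attains any fixed accuracy per taxi in time independent of the fleet size (Theorem 2).
- Any one valuation that is not two-step defeats all local algorithms and makes approximation NP-hard, already with menus of size two (Theorems 3 and 4).

Section II defines the model. Section III proves these results and combines them into the classification, Theorem 5. Section IV gives examples, and Section V concludes.

## II. Mathematical Preliminaries

### A. Notation and Definition

We identify sets with their indicator vectors and write $|z-z'|$ for Hamming distance. A *valuation* is a function $v:2^E\to\mathbb R$ on a finite set $E$ of *roles*. Its *maximizers at prices* $p\in\mathbb R^E$ are the sets maximizing $v(S)-p(S)$, where $p(S)=\sum_{e\in S}p_e$. Prices may be negative.

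**Definition 1.** *A valuation is* two-step *if, whenever it has exactly two maximizers at some prices, they differ in at most two coordinates.*

### B. Assignment Game Formulation

There are $n$ taxis. Taxi $i$ chooses a request $x_i$ from a nonempty menu $A_i$. Request $k$ has a valuation $v_k$, and the taxis that can choose $k$ hold distinct roles of $v_k$. Some roles may be vacant. An idle option, where available, is a private request of value zero. The profit is

$$\Phi(x)=\sum_k v_k(S_k(x)),\qquad \mathrm{OPT}=\max_x\Phi(x),$$

where $S_k(x)$ is the set of roles of the taxis choosing $k$. The game is *over* a family $\mathcal V$ if every $v_k$ belongs to $\mathcal V$.

Two taxis are *neighbors* if their menus intersect. In a *local rule of radius* $\rho$, taxis draw independent random seeds. Each then chooses its request as a function of $n$ and of the menus, roles, valuations, and seeds within distance $\rho$, viewed up to renaming of taxis and requests.

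### C. Log-Linear Learning Formulation

The utility of a taxi is its marginal contribution to $\Phi$. Each taxi has a Poisson clock of rate one. When its clock rings, it proposes a uniform element of its menu. The resulting profile $x'$ replaces $x$ with probability

$$\frac{e^{\Phi(x')/\tau}}{e^{\Phi(x)/\tau}+e^{\Phi(x')/\tau}},\qquad \tau>0.$$

Utility differences equal profit differences, so this is the rule in [1, Eq. (14)]. The process $X_t$ is reversible for $\pi\propto e^{\Phi/\tau}$, and $t$ is the expected number of updates per taxi.

### D. Assumptions

**Assumption 1.** *Changing one coordinate changes any $v_k$ by at most $L>0$.*

**Assumption 2.** *Every menu has at most $D$ requests, and every valuation has at most $d$ roles.*

Under Assumption 1, moving one taxi changes $\Phi$ by at most $2L$. Under Assumption 2, each taxi has at most $dD$ neighbors. Menus are otherwise arbitrary and need not come from sensing discs in the plane.

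## III. Main Results

### A. Improvement by Small Groups

We first show that the two-step property survives when valuations are joined into a network.

**Lemma 1.** *The two-step property is preserved by adding an affine function, complementing or fixing a coordinate, summing functions of disjoint coordinates, and the gluing operation*

$$f(z)=\max\{g(z,0,0),\,g(z,1,1)\}.$$

*At any prices, the maximizers of a two-step function are connected by steps of Hamming length at most two.*

*Proof:* Affine terms and complementation only transform the prices. A coordinate is fixed by a sufficiently large positive or negative price. The maximizers of a sum on disjoint coordinates form a product set. If there are exactly two, they differ within one factor only.

For gluing, write $g_{ab}=g(\cdot,a,b)$, and let $z,z'$ be the only maximizers of $f$ at $p$. If $g_{00}$ agrees with $f$ at both, they are its only maximizers, so $|z-z'|\le2$. The same holds for $g_{11}$.

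Otherwise, after relabeling, $z$ is the unique maximizer of $g_{00}$ and $z'$ is that of $g_{11}$. Perturb $p$ so that this remains true and $g_{01}$ also has a unique maximizer $w$. Fix $a=0$, and price $b$ so that $(z,0)$ and $(w,1)$ tie. They are then the only maximizers, so $|z-w|\le1$. Fixing $b=1$ and pricing $a$ gives $|w-z'|\le1$. Hence $|z-z'|\le2$.

Finally, the maximizers at any prices are the vertices of a polytope, whose edge graph is connected. For each edge, a small perturbation of the prices leaves its endpoints as the only maximizers. Thus each edge has Hamming length at most two. ∎

The next lemma extracts a smaller joint move from a large one, with little loss per taxi.

**Lemma 2.** *Let $g$ be two-step on $\{0,1\}^m\times\{0,1\}^m$, changing by at most $M$ in each coordinate. Put $\varphi(T)=g(T,T)$, and suppose that $\varphi\le0$ and $\varphi(\emptyset)=\varphi([m])=0$. For every integer $1\le u\le m/2$, some nonempty $T\subset[m]$ satisfies one of*

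$$|T|\le m-u,\qquad \varphi(T)/|T|\ge-24M/m, \tag{1}$$

$$|T|\le 2m/3,\qquad \varphi(T)/|T|\ge-24uM/m. \tag{2}$$

*Proof:* Split $[m]$ into $U$ and $I$ with $|U|=u$, so that $|I|\ge m/2$. A *configuration* $(z,T)$ assigns arbitrary values $z\in\{0,1\}^{2u}$ to the coordinates indexed by $U$. For $i\in I$, it sets both coordinates to one if $i\in T$ and both to zero otherwise. Write $G(z,T)$ for the resulting value of $g$, and define

$$V_{s,\theta}(z,T)=G(z,T)-s|z|+\theta|T|,\qquad -M\le s\le M.$$

Call a configuration *small* if $|T|\le|I|/2$ and *large* otherwise. The best large value minus the best small value increases in $\theta$ with slope at least one. It therefore vanishes at a unique $\theta(s)$. This function is continuous and piecewise affine: it is the minimum over large configurations of the maximum over small ones of their crossing point, which is affine in $s$.

Call the configurations maximizing $V_{s,\theta(s)}$ *optimal at $s$*. Both kinds occur among them.

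*Case 1: at some $s$, an optimal $(z,T)$ has $|I|/3<|T|<2|I|/3$.* Put $\beta=|T|/|I|$. The value of $(z,T)$ is at least the average of the values of $(\mathbf 0,\emptyset)$ and $(\mathbf 1,I)$ with weights $1-\beta$ and $\beta$. The terms in $\theta$ cancel, leaving

$$G(z,T)\ge s(|z|-2u\beta)\ge-2uM.$$

Thus $\varphi(T)=G(\mathbf 0,T)\ge-4uM$. Since $|T|>m/6$, we obtain (2).

*Case 2: this never happens.* By Lemma 1, for every $\theta$ the function

$$z\mapsto\max_{T\subseteq I}\{G(z,T)+\theta|T|\}$$

is two-step. Hence the vectors $z$ appearing in optimal configurations at $s$ are connected by steps of length at most two. It follows that there are a small optimal $(z,T)$ and a large optimal $(z',T')$ with $|z-z'|\le2$. In the present case, $|T'|-|T|\ge|I|/3$.

Outside finitely many values of $s$, the function $\theta$ is locally affine and the set of optimal configurations is locally constant. Differentiating the equality of the two optimal values gives

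$$\theta'(s)\,(|T'|-|T|)=|z'|-|z|.$$

Therefore $|\theta'(s)|\le6/|I|$.

At $s=-M$, the choice $z=\mathbf 1$ is best for every $T$. Since $\varphi\le0$, the large configuration $(\mathbf 1,I)$ maximizes $V_{-M,0}$. Thus $\theta(-M)\le0$, and integration gives

$$\theta(M)\le12M/|I|\le24M/m.$$

At $s=M$, the choice $z=\mathbf 0$ is best for every $T$, so some large $(\mathbf 0,T)$ is optimal. Comparison with $(\mathbf 0,\emptyset)$ gives $\varphi(T)+\theta(M)|T|\ge0$. This proves (1). ∎

**Theorem 1.** *Suppose all valuations are two-step and Assumption 1 holds. Let profiles $x,y$ differ on $m\ge1$ taxis, and let $R\ge6$ be an integer. There is a nonempty set $T$ of at most $R$ of these taxis such that moving only $T$ from $x$ to $y$ changes the profit by at least*

$$|T|\left(\frac{\Phi(y)-\Phi(x)}{m}-\frac{600L}{\sqrt R}\right).$$

*Proof:* Give each of the $m$ taxis two coordinates: $a_i=1$ removes it from $x_i$, and $b_i=1$ adds it to $y_i$. Let $g(a,b)$ be the resulting sum of valuations, minus $\Phi(x)$. Each coordinate enters exactly one valuation, so $g$ is two-step by Lemma 1. Let $\lambda(S)=g(S,S)/|S|$ be the gain per taxi from moving $S$. Then $|\lambda(S)|\le2L$.

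Start with all $m$ taxis, and shrink the current set $S$ while $r=|S|>R$. If a nonempty subset has larger $\lambda$, pass to that subset.

Otherwise, fix the coordinates outside $S$ at zero and subtract $\lambda(S)(|a|+|b|)/2$ from $g$. Lemma 2 applies with $M=2L$ and $u=\lceil\sqrt r\rceil\le r/2$. Pass to the set $T$ that it provides.

- Under (1), $\lambda$ drops by at most $48L/r$, and $|T|^{-1/2}-r^{-1/2}\ge1/(2r)$.
- Under (2), $\lambda$ drops by at most $96L/\sqrt r$, and $|T|^{-1/2}-r^{-1/2}\ge1/(5\sqrt r)$.

Every drop is therefore at most $480L(|T|^{-1/2}-r^{-1/2})$. The drops before the last step telescope to at most $480L/\sqrt R$, and the last is at most $96L/\sqrt R$. ∎

### B. Distributed Learning

We next show that log-linear learning leaves few such improvements available.

**Theorem 2.** *Suppose all valuations are two-step and Assumptions 1 and 2 hold. For $0<\varepsilon<1$, put $B=e\,dD^3$ and $R=\lceil(3000/\varepsilon)^2\rceil$, and let*

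$$\tau\le\frac{\varepsilon L}{5\log(40B/\varepsilon)},\qquad t_0=\frac{10}{\varepsilon}R^3DB^Re^{2LR/\tau}\Big(\log D+\frac{2L}{\tau}\Big).$$

*From every initial distribution and for every $t\ge t_0$,*

$$\mathrm E\,\Phi(X_t)\ge\mathrm{OPT}-\varepsilon Ln.$$

*Proof:* Put $\delta=\varepsilon L/5$. A *move* $(T,b)$ consists of a nonempty connected set $T$ of at most $R$ taxis and a destination $b_i\in A_i$ for each. It is *improving* at $x$ if it raises $\Phi$ by at least $\delta|T|$. Let $N(x)$ count the taxis that belong to an improving move. We claim that

$$\mathrm{OPT}-\Phi(x)\le2LN(x)+2\delta n. \tag{3}$$

Alter an optimal profile to agree with $x$ on these $N(x)$ taxis, obtaining $y$. If (3) fails, then $\Phi(y)-\Phi(x)>2\delta n$. Since $600L/\sqrt R\le\delta$, Theorem 1 gives a set of at most $R$ uncounted taxis that gains at least $\delta$ per taxi. Gains add over connected components, so one component is an improving move. This contradiction proves (3).

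Let $\nu_s$ be the law of $X_s$ and $f_s=\sqrt{\nu_s/\pi}$. For profiles differing only at taxi $i$, define

$$c(x,x')=\frac{\pi(x)\pi(x')}{|A_i|(\pi(x)+\pi(x'))}\ge\frac{\min\{\pi(x),\pi(x')\}}{2D}.$$

Let $\mathcal E_i(f)$ be the sum of $c(x,x')(f(x)-f(x'))^2$ over these unordered pairs, and let $\mathcal E=\sum_i\mathcal E_i$. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives

$$\frac{d}{ds}\mathrm{KL}(\nu_s\|\pi)\le-4\mathcal E(f_s).$$

Since $\min\pi\ge D^{-n}e^{-2Ln/\tau}$, some $s\le t_0$ satisfies

$$\mathcal E(f_s)\le\frac{n(\log D+2L/\tau)}{4t_0}. \tag{4}$$

Fix this $s$ and a move $(T,b)$. If the move is improving at $x$ and leads to $x'$, then

$$\nu_s(x)\le2e^{-\delta|T|/\tau}\nu_s(x')+2\pi(x)(f_s(x)-f_s(x'))^2.$$

Carry out the move one taxi at a time. Every intermediate profile has $\pi$-probability at least $e^{-2LR/\tau}\pi(x)$. A given endpoint or transition arises from at most $D^{|T|}$ profiles $x$. Applying Cauchy–Schwarz along the path and summing over $x$ yields

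$$\nu_s\big((T,b)\text{ is improving}\big)\le D^{|T|}\Big(2e^{-\delta|T|/\tau}+4RDe^{2LR/\tau}\sum_{j\in T}\mathcal E_j(f_s)\Big).$$

A taxi lies in at most $(e\,dD)^r$ connected sets of size $r$ (see the Appendix). So the sum of $D^{|T|}$ over the moves of size $r$ containing it is at most $B^r$. Multiply the last display by $|T|$ and sum over all moves. Since $Be^{-\delta/\tau}\le\varepsilon/40$, inequality (4) gives

$$\mathrm E\,N(X_s)\le4nBe^{-\delta/\tau}+4R^3DB^Re^{2LR/\tau}\mathcal E(f_s)\le\frac{\varepsilon n}{5}.$$

By (3), $\mathrm E\,\Phi(X_s)\ge\mathrm{OPT}-4\delta n$.

Finally, write $H$ for Shannon entropy. The quantity $\mathrm E\,\Phi(X_t)+\tau H(\nu_t)$ equals a constant minus $\tau\,\mathrm{KL}(\nu_t\|\pi)$, so it is nondecreasing. After time $s$, the expected profit can therefore fall by at most $\tau n\log D\le\delta n$. ∎

### C. Limits of Local Rules

For the next two theorems, fix a valuation $v$ with $d$ roles that is not two-step. At some prices $p$ it has exactly two maximizers $S^+,S^-$, which differ in at least three roles. Split these differing roles into three nonempty color classes.

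Any properly 3-edge-colored cubic graph now defines a game over $\{v\}$:

- Each vertex is a request.
- Each edge carries one taxi for each role of its color. That taxi chooses between the two endpoints and holds the same role at both.
- At each vertex, the roles in $S^+\cap S^-$ are held by taxis with no other option.

There are at most $d$ taxis per vertex. The *deficit* of a vertex $k$ is the amount by which $v(S_k)-p(S_k)$ falls short of its maximum. Each taxi has the same price wherever it goes, so

$$\Phi=\text{constant}-\text{total deficit}. \tag{5}$$

Call $k$ *good*, with sign $\sigma_k=\pm1$, if $S_k=S^\pm$. Otherwise call it *bad* and put $\sigma_k=0$. The deficits of bad vertices lie in an interval $[\eta,\eta']$ with $\eta>0$, depending only on $v$ and $p$. Adjacent good vertices have opposite signs, because a taxi on their common edge serves exactly one of them.

Let $F$ be a graph from Theorem 6 in the Appendix, and let $\Gamma$ be its bipartite double cover, with sides $0$ and $1$. The *phase* of a good vertex $k$ of $\Gamma$ is $\sigma_k(-1)^{\mathrm{side}(k)}$. For each phase there is a *pure* profile in which every vertex is good and has that phase.

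**Theorem 3.** *There is $c=c(v)>0$ such that, for every $\rho$, some game over $\{v\}$ with menus of size at most two forces every local rule of radius $\rho$ to have expected profit at most $\mathrm{OPT}-cn$.*

*Proof:* Suppose a profile on $F$ has $b$ bad vertices. The least adjacency eigenvalue is at least $-2\sqrt2$, and $3-2\sqrt2>1/6$. Hence

$$\frac{|F|-b}{6}\le\sum_{kl\in E(F)}(\sigma_k+\sigma_l)^2\le3b,$$

so $b\ge|F|/19$.

Take $F$ of girth sufficiently large in terms of $\rho$. The game on $\Gamma$ and the game on two disjoint copies of $F$ have the same number of taxis. They also have isomorphic neighborhoods of radius $\rho+3$ around every request. A local rule therefore has the same expected total deficit in both, which is at least $2\eta|F|/19$.

On $\Gamma$, the optimum has deficit zero and $n\le2d|F|$. By (5), we may take $c=\eta/(19d)$. ∎

### D. Limits of a Central Node

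**Theorem 4.** *There is $c'=c'(v)>0$ such that finding a profile of profit at least $\mathrm{OPT}-c'n$ is NP-hard for games over $\{v\}$ with menus of size at most two.*

*Proof:* We reduce from maximum cut in a cubic graph $J$. Put $K=\lceil12\eta'/\eta\rceil$ and $\ell=38(K+6)+1$. Fix a graph $\Gamma$ as above, with girth greater than $4\ell$ and three marked edges of one color at mutual distance greater than $4\ell$.

Take a copy of $\Gamma$ for each vertex of $J$. For each edge of $J$, select unused marked edges $kl$ and $k'l'$ in its two copies, with $k,k'$ on side $0$. Replace them by $kk'$ and $ll'$, keeping the color. Adjacent good vertices have equal phases across an original edge and opposite phases across a new edge.

The *zone* of this edge of $J$ consists of the four binary trees of depth $\ell$ rooted at $k,l,k',l'$. The zones are disjoint and isomorphic. Let $c_0$ be the least total deficit of a zone when all its vertices at depth $\ell$ are good with phase $+1$. Exchanging the trees at $k,l$, and those at $k',l'$, shows that phase $-1$ gives the same value. Moreover,

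$$\eta\le c_0\le4\eta'.$$

For the lower bound, a path between leaves through a new edge must contain a bad vertex. For the upper bound, use the pure profile away from the four roots.

Given a cut of $J$, give the copies the corresponding pure profiles. A cut edge needs no deficit. For an uncut edge, insert a minimizing configuration in its zone. Thus the minimum total deficit is at most $c_0u^*$, where $u^*$ is the least possible number of uncut edges.

Conversely, consider any profile. Call a copy *heavy* if it has at least $K$ bad vertices, and label it arbitrarily. Its deficit is at least $3c_0$, which pays for all three incident edges of $J$.

In any other copy, let $\psi$ be zero at bad vertices and at the six marked endpoints, and equal to the phase elsewhere. Let $\bar\psi$ be its mean. The second adjacency eigenvalue of $\Gamma$ is at most $2\sqrt2$, so

$$\frac16\sum_k(\psi_k-\bar\psi)^2\le\sum_{kl\in E(\Gamma)}(\psi_k-\psi_l)^2\le3(K+6).$$

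Label the copy by the sign of $\bar\psi$, with $+1$ for a tie. All but at most $19(K+6)$ of its vertices are good with that phase.

Suppose two such copies are adjacent in $J$ and have equal labels. By the choice of $\ell$, at some depth between $1$ and $\ell$ all vertices of their zone are good with this phase. Replacing everything deeper by the pure profile does not increase the deficit of the zone. Hence that deficit is at least $c_0$.

The labels thus define a cut with at most $(\text{total deficit})/c_0$ uncut edges. By (5), a profile within $c'n$ of optimal yields at most $u^*+c'n/c_0$ uncut edges. Here $n\le d|\Gamma||J|$, and the maximum cut has at least $3|J|/4$ edges. For sufficiently small $c'$, Theorem 7 completes the proof. ∎

### E. The Classification

Call a class of algorithms *scalable for* $\mathcal V$ if, for every $D$ and $\varepsilon>0$, one of its members has expected profit at least $\mathrm{OPT}-\varepsilon n$ in every game over $\mathcal V$ with menus of size at most $D$.

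**Theorem 5.** *For a finite family $\mathcal V$ of valuations, the following are equivalent:*

*(a) Every valuation in $\mathcal V$ is two-step.*

*(b) Log-linear learning, started uniformly and run with fixed $\tau$ and $t$, is scalable for $\mathcal V$.*

*(c) Local rules of fixed radius are scalable for $\mathcal V$.*

*If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to:*

*(d) Deterministic centralized polynomial-time algorithms are scalable for $\mathcal V$.*

*Proof:* A finite family has uniform bounds $L$ and $d$, so Theorem 2 gives (a) ⇒ (b).

For (b) ⇒ (c), let each seed encode a taxi's initial choice, clock, proposals, and coin flips. Taxi $i$ simulates the process with all taxis beyond distance $\rho$ frozen, and outputs its own final choice. This is a local rule of radius $\rho+1$.

If the output differs from the true process, trace the first disagreements backward. This gives a path of $\rho$ distinct taxis, starting at $i$, whose clocks ring at decreasing times in $[0,t]$. The probability of such a path is at most $(dDt)^\rho/\rho!$. The expected profit therefore changes by at most $2Ln(dDt)^\rho/\rho!$, which is an arbitrarily small multiple of $n$ for large $\rho$.

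Theorem 3 gives (c) ⇒ (a). If $\mathrm P\ne\mathrm{NP}$, Theorem 4 gives (d) ⇒ (a).

For (a) ⇒ (d), make improving moves, as defined in the proof of Theorem 2, until none remains. Each gains at least $\delta$, so at most $2Ln/\delta$ are made. There are polynomially many candidate moves, and each is tested in a fixed finite table. At termination, (3) bounds the loss by $2\delta n$. ∎

## IV. Examples

### A. Credit for a Contested Request

Suppose taxi $i$ assigns a value $q_i\in[0,L]$ to a request, as with the Q-values of [1], and let $v(\emptyset)=0$.

Crediting the best taxi gives $v(S)=\max_{i\in S}q_i$, a gross substitutes valuation. Every gross substitutes valuation is two-step. Indeed, if $S,S'$ are maximizers and $i\in S\setminus S'$, the exchange property [10] gives another maximizer of the form $S-i$ or $S-i+j$. If there are only two maximizers, this one must be $S'$. Theorem 2 therefore applies, uniformly in the values $q_i$.

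Now take three taxis with $q_1>q_2=q_3=q$. Suppose the request goes to a uniformly random claimant, or to the first claimant in a list on which taxi 1 is last. Let $v$ be the expected credited value. For some $\zeta>0$, we have $v(S)\le q_1-3\zeta$ whenever $S\supsetneq\{1\}$. Set

$$p_1=q_1-q-2\zeta,\qquad p_2=p_3=-\zeta.$$

The sets $\{1\}$ and $\{2,3\}$ have net value $q+2\zeta$, and every other set has at most $q+\zeta$. Theorems 3 and 4 therefore apply, although these rules agree with the best-taxi rule on uncontested requests. The hard instances require every taxi to claim a request, so this conclusion does not cover fleets in which all taxis may idle.

### B. Large Parties and Unreliable Taxis

Every valuation with two roles is two-step. This includes a party that pays only if two designated taxis both arrive, which is not gross substitutes. A party that pays one unit only if three designated taxis arrive is not two-step, as prices of $1/3$ show.

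Submodularity is not sufficient either. If taxi $i$ arrives independently with probability $\alpha_i$, a unit fare gives $v(S)=1-\prod_{i\in S}(1-\alpha_i)$. For $\alpha=(\tfrac12,\tfrac12,1)$ and $p=(\tfrac18,\tfrac18,\tfrac12)$, the only maximizers are $\{1,2\}$ and $\{3\}$.

### C. Weighted Matroid Parity

Let the taxis be the elements of a matroid, grouped into pairs of weights $w_j\ge0$. One common request has the weighted rank valuation, with each element carrying the weight of its pair. This valuation is gross substitutes. Each pair also has a private request that pays $w_j$ if both members choose it.

Fix a best independent subset of the taxis at the common request. A pair contributes $2w_j$ if both members lie in it, and at most $w_j$ otherwise. Hence $\mathrm{OPT}-\sum_jw_j$ is the maximum weight of a family of pairs with independent union. Theorem 1 does not bound the number of roles, so its additive guarantee applies to this game for every matroid, with $L=\max_jw_j$.

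## V. Conclusion

For a finite family of valuations and arbitrary bounded menus, the two-step condition decides whether log-linear learning approaches the optimal profit per taxi in time independent of the fleet size. When it fails, no local rule succeeds, and neither does a polynomial-time central node unless P = NP.

The time bound is large. At the highest temperature allowed in Theorem 2, it is $\exp(O(\varepsilon^{-3}\log(2dD/\varepsilon)))$. We have not determined the best dependence on $\varepsilon$, whether the dependence on $d$ can be removed, or how the classification changes for menus defined by planar sensing discs.

## Appendix

The proofs use the following published results.

**Theorem 6** (Morgenstern [21], the case $q=2$). *There are connected nonbipartite cubic Cayley graphs of arbitrarily large girth, generated by three involutions, whose adjacency eigenvalues other than $3$ lie in $[-2\sqrt2,2\sqrt2]$.*

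The involutions give a proper 3-edge-coloring. The spectrum of the bipartite double cover consists of the original eigenvalues and their negatives.

**Theorem 7** (Alimonti and Kann [22]). *For some $\kappa>0$, finding a cut of at least $1-\kappa$ times the maximum size in a cubic graph is NP-hard.*

We also use the standard bound that, in a graph of maximum degree $\Delta\ge1$, a vertex lies in at most $(e\Delta)^r$ connected sets of size $r$ [23].
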